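\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf A}\newcommand{\tA}{\widetilde{\mathbf A}}
\newcommand{\B}{\mathbf B}\newcommand{\D}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}\newcommand{\K}{\mathbf K}
\newcommand{\bL}{\mathbf L}\newcommand{\N}{\mathbf N}
\newcommand{\T}{\mathbf T}\newcommand{\bU}{\mathbf U}
\newcommand{\V}{\mathbf V}\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Ga}{\boldsymbol\Gamma}\newcommand{\Om}{\boldsymbol\Omega}
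\newcommand{\bPi}{\boldsymbol\Pi}\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\La}{\boldsymbol\Lambda}
\newcommand{\tLa}{\widetilde{\boldsymbol\Lambda}}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}
\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\ty}{\widetilde{\mathbf y}}
\newcommand{\ta}{\widetilde{\mathbf a}}
\newcommand{\tc}{\widetilde{\mathbf c}}
\newcommand{\tta}{\widetilde\tau}
\newcommand{\aT}{a_{\mathrm T}}\newcommand{\aG}{a_{\mathrm G}}
\newcommand{\eT}{\eta_{\mathrm T}}\newcommand{\eG}{\eta_{\mathrm G}}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

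\title{Global Convergence and Mode Collapse in a Solvable\\
High-Dimensional GAN under Mismatched Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the solvable multi-feature GAN learns when the true and
generator second moments differ. Earlier analyses give a finite-time ODE
and local stability tests. We prove a global theorem for the sample-wise
algorithm itself. It covers any number of features, any fixed
discriminator rate, unequal noise levels, a generic true second moment
and any positive diagonal generator moment. With a generator rate of
order $1/\log n$ in dimension $n$, training reaches an explicit target
set from every initialization in $O(n\log^2n)$ samples, and stays near it
for polynomial time. The target is a water-filling of the true spectrum.
The discriminator is fooled exactly when a tail-sum majorization
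condition holds, and an isotropic generator of matched trace always
satisfies it. When the condition fails, generator columns lock onto the
discriminator and recover principal directions exactly, while every mode
below an explicit threshold is dropped. This threshold can lie far above
the onset of learning. For non-diagonal generator moments, we show that
the outcome can depend on the initialization.
\end{abstract}

\section{Introduction}

A theory of generative adversarial networks (GANs)~\citep{gan} should say
whether training converges, how many samples it needs, and which parts of
the data it loses. The solvable model of \citet{whl} and its
multi-feature extension~\citep{bd24} were built to study these questions.
A linear generator plays against a quadratic discriminator, and in high
dimension their overlaps with the signal follow a closed ODE.

\citet{bd26} allowed the generator's latent second moment to differ from
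the true one, as it must when the data are unknown. They found a manifold
of equilibria at which the discriminator is fooled, and a local stability
test that depends on the two spectra and on their relative eigenbasis.
They also found a scalar branch of equilibria at which the discriminator
stays aligned with the generator. Their analysis leaves open whether
training reaches any of these states, whether the aligned branch
attracts, and whether the generator moment changes the limit or only the
transient. The aligned regime matters in practice: their best-aligned
MNIST runs end with a generator--discriminator overlap of $0.97$.

We answer these questions in the two-timescale regime. The finite-time
ODE cannot do so, since a random initialization starts at one of its
fixed points. There are three further obstacles. The discriminator can
forget a direction and has to recover it from sampling noise. Its response
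to the generator solves a noncommutative Riccati equation, so the
generator has no evident potential to descend. Finally, the reduced
generator flow has continua of saddle points. Our contributions are the
following.

\begin{itemize}[nosep,leftmargin=*]
\item \textit{Global convergence with nearly linear sample complexity.}
From every initial state, the unmodified algorithm reaches an explicit
target set in $O(n\log^2n)$ iterations (Theorem~\ref{thm:main}). Order $n$
samples are needed even by principal component analysis~\citep{jl}.
\item \textit{Equilibrium selection under mismatch.}
We classify the equilibria of the reduced flow and count their unstable
directions. Two monotone quantities exclude cycles. The equilibria that
remain are described by a max--min water-filling formula.
\item \textit{Exact criteria for recovery and mode collapse.}
We give necessary and sufficient conditions for fooling the discriminator
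and for dropping a given mode. The learned second moment is globally
optimal up to an error proportional to the discriminator rate.
\end{itemize}

\medskip\noindent\textbf{Notation.}
Matrices and vectors are in bold. For a symmetric matrix, $\X_+$ is its
positive part, $|\X|$ its absolute value and $\|\X\|_*$ its nuclear norm.
A scalar added to a matrix means that multiple of the identity. Constants
$c,C>0$ may change between lines. They never depend on $n$, on the
generator rate or on the initial state.

\section{Related Work}

\textbf{Solvable high-dimensional GANs.}
\citet{whl} and \citet{bd24,bd26} derive the macroscopic ODE on $O(n)$
iterations and examine its fixed points by linearization and simulation.
We use their model without change. The limit theorems of \citet{bgj} for
high-dimensional SGD also concern bounded rescaled times. With the
generator frozen, the discriminator update is a variant of Oja's
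algorithm, whose scaling limit is studied by \citet{wel}.

\smallskip\noindent\textbf{Global guarantees for other GANs.}
\citet{lqg}, \citet{gemp} and \citet{zjt} study the optima and the
stability of linear--quadratic GANs, using suitably designed objectives or
updates. \citet{lei} and \citet{klt} prove polynomial sample bounds for
one-layer generators and realizable targets. \citet{balaji} treat an
overparameterized generator against a linear discriminator.
\citet{sahiner} obtain closed-form optimal generators by convex duality.
Our setting has simultaneous single-sample updates, a low-rank nonconcave
discriminator, and a target that need not be realizable.

\smallskip\noindent\textbf{Frames and majorization.}
The closest static results are due to \citet{mrs1,mrs2}. For complex
vectors $\mathbf g_j$ of prescribed lengths, they show that local
minimizers of $\|\A-\sum_j\mathbf g_j\mathbf g_j^*\|$ are global for every
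strictly convex unitarily invariant norm. Their minimizers consist of
consecutive blocks with water-filling spectra, and our classification
follows this pattern. We cannot apply their theorem, because our flow is
not defined by such a norm and our levels depend on the sampling noise.
The max--min form of the levels is familiar from isotonic
regression~\citep{rwd}.

\smallskip\noindent\textbf{Stochastic approximation.}
We borrow the two-timescale viewpoint from \citet{borkar} and
\citet{ttur}, chain recurrence from \citet{benaim}, and correctors from
\citet{ky}. Escape from unstable points by noise goes back to
\citet{pemantle}. We prove the quantitative versions that we need. One of
our monotone quantities is the quantum Fisher information~\citep{bc},
evaluated on a pair of real matrices.

\section{Problem Setup}

\subsection{Data, generator and discriminator}

The real and generated samples at iteration $k$ are
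\[
\vy_k=\bU\mathbf c_k+\sqrt{\eT}\,\va_k,\qquad
\ty_k=\V_k\tc_k+\sqrt{\eG}\,\ta_k .
\]
The signal $\bU\in\R^{n\times d}$ and the discriminator
$\W_k\in\R^{n\times d}$ have orthonormal columns. The generator
$\V_k\in\R^{n\times d}$ has unit columns $\vv_1,\dots,\vv_d$. Simultaneous
descent--ascent on $\frac12\|\W^\top\vy_k\|^2-\frac12\|\W^\top\ty_k\|^2$
gives
\begin{equation}\label{eq:sgda}
\begin{aligned}
\V_{k+1}&=\operatorname{Retr}_{\mathrm{col}}\Big(\V_k+\frac{\tta}{n}
\W_k\W_k^\top\ty_k\tc_k^\top\Big),\\
\W_{k+1}&=\operatorname{Retr}_{\mathrm{St}}\Big(\W_k+\frac{\tau}{n}
(\vy_k\vy_k^\top-\ty_k\ty_k^\top)\W_k\Big).
\end{aligned}
\end{equation}
Here $\operatorname{Retr}_{\mathrm{col}}$ rescales each column to unit
length and $\operatorname{Retr}_{\mathrm{St}}(\X)=\X(\X^\top\X)^{-1/2}$.

Let $\La=\E[\mathbf c\mathbf c^\top]$ and $\tLa=\E[\tc\tc^\top]$. The true
and generated signal moments are
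\[
\A=\bU\La\bU^\top=\sum_{i=1}^d\lambda_i\vu_i\vu_i^\top,\qquad
\tA=\V\tLa\V^\top,
\]
with $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal \emph{modes}
$\vu_i$. Rotating $\bU$ and $\mathbf c$ in opposite ways leaves the data
unchanged, so we take $\bU=[\vu_1,\dots,\vu_d]$ and $\La$ diagonal. Except
in Proposition~\ref{prop:nondiag}, $\tLa=\diag(\mu_1,\dots,\mu_d)$ with
$\mu_1\ge\dots\ge\mu_d>0$. We set
\[
\theta=\frac{\tau(\eT^2+\eG^2)}2,\qquad
\aT=1+\frac{\tau\eT}2,\qquad \aG=1-\frac{\tau\eG}2,\qquad
\gamma=\aT-\aG .
\]
The number $\theta$ is the onset threshold of \citet{bd26}.

\subsection{Water-filling levels}

For $0\le\omega<1/\aT$ define
\begin{equation}\label{eq:s}
s_i(\omega)=\frac{\big((1-\aT\omega)\lambda_i-\theta\big)_+}{1-\aG\omega}.
\end{equation}
If $\lambda_i>\theta$, the fraction without the positive part has
derivative $-[\gamma(\lambda_i-\theta)+\aT\theta]/(1-\aG\omega)^2<0$. Thus
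$s_i$ decreases strictly until it vanishes at
$\bar\omega_i=(1-\theta/\lambda_i)/\aT$. If $\lambda_i\le\theta$, then
$s_i\equiv0$ and we put $\bar\omega_i=0$.

\begin{definition}[Levels and learned spectrum]
For $j\le k$, let $\omega(j,k)$ be the least $\omega\ge0$ such that
$\sum_{i=j}^ks_i(\omega)\le\sum_{i=j}^k\mu_i$. Define
\begin{equation}\label{eq:maxmin}
\omega_i^\star=\max_{j\le i}\,\min_{k\ge i}\,\omega(j,k),\qquad
\sigma_i=s_i(\omega_i^\star).
\end{equation}
The levels $\omega_i^\star$ are nondecreasing in $i$. Let $m$ be the
number of them that vanish, and let
$\cI^\star=\{i>m:\lambda_i>\theta\}$.
\end{definition}

\section{High-Dimensional Training Dynamics}

\subsection{Macroscopic State}

\begin{definition}[Macroscopic state]
Put $\B=[\bU,\V]$, $\bG=\B^\top\B$, $\Y=\B^\top\W$ and $\Ga=\Y\Y^\top$. We
write $\mathcal X$ for the compact set of possible values of $\bG$.
\end{definition}

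Introduce the $2d\times2d$ matrices
\[
\J=\diag(\La,-\tLa),\qquad \N=\diag(\aT\La,-\aG\tLa),\qquad
\bE=\diag(\mathbf0,\tLa),
\]
and let $\bL$ be the diagonal part of $\Ga\bE$. With time $t=\tau k/n$ and
$\eps=\tta/\tau$, the ODE of \citet{bd26} reads
\begin{equation}\label{eq:ode}
\dot\bG=\eps g,\qquad
\dot\Y=\big(\bG\J-\theta+\eps(\bE-\bL)\big)\Y-\Y\Y^\top\N\Y .
\end{equation}
Consequently $\dot\Ga=f+\eps f_1$, where
\begin{equation}\label{eq:fg}
\begin{aligned}
g(\bG,\Ga)&=\Ga\bE+\bE\Ga-\bG\bL-\bL\bG,\\
f(\bG,\Ga)&=(\bG\J-\theta)\Ga+\Ga(\J\bG-\theta)-2\Ga\N\Ga,\\
f_1(\Ga)&=(\bE-\bL)\Ga+\Ga(\bE-\bL).
\end{aligned}
\end{equation}
Appendix~\ref{app:step} rederives these drifts with the error bounds that
we need.

\subsection{Assumptions}

The dimension $d$ and the parameters $\tau>0$, $\eT\ge0$ and $\eG>0$ are
fixed.
\begin{enumerate}[nosep,leftmargin=3.2em]
\item[(A.1)] The four sequences $\mathbf c_k,\tc_k,\va_k,\ta_k$ are
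independent and each is i.i.d. The noise vectors are standard Gaussian.
The latent laws do not depend on $n$ and have all moments finite.
\item[(A.2)] The eigenvalues of $\La$ that exceed $\theta$ are simple.
\item[(A.3)] The generator moment $\tLa$ is diagonal and positive
definite.
\end{enumerate}
Class mixtures, correlations and non-zero means in the data are allowed.
In the original coordinates, $\La$ need not commute with $\tLa$. We assume
nothing about the initial state.

\subsection{Global Convergence: Main Theorem}

\begin{theorem}[Global convergence]\label{thm:main}
Assume \textup{(A.1)--(A.3)} and fix $\delta,M>0$. There are $c,C,n_0>0$
with the following property. Let $n\ge n_0$ and
$n^{-1/2}\le\tta\le c/\log n$, and start \eqref{eq:sgda} from any
$(\V_0,\W_0)$. With probability at least $1-n^{-M}$, the statements below
hold at every iteration
\[
\frac{Cn\log n}{\tta}\le k\le n^M .
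\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \emph{Locked columns.}
$\displaystyle\Big\|\sum_{j>m}\mu_j\vv_j\vv_j^\top
-\sum_{i>m}\sigma_i\vu_i\vu_i^\top\Big\|\le\delta$.
\item \emph{Free columns.} We have $|\vu_i^\top\vv_j|\le\delta$ for
$i\in\cI^\star$ and $j\le m$, and
\[
\sum_{i\notin\cI^\star}\lambda_i\vu_i\vu_i^\top
-\sum_{j\le m}\mu_j\vv_j\vv_j^\top\preceq(\theta+\delta)\I .
\]
\item \emph{Discriminator.} For every $i$,
\[
\big|\|\W^\top\vv_i\|^2-\omega_i^\star\big|\le\delta,\qquad
\big|\|\W^\top\vu_i\|^2-\min(\omega_i^\star,\bar\omega_i)\big|\le\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}, which uses the results of
Section~\ref{sec:fixed}.
\end{proof}

\subsection{Interpretation}

The choice $\tta=c/\log n$ gives $O(n\log^2n)$ samples. The $m$ strongest
generator columns cover their modes up to the tolerance $\theta$, and the
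discriminator loses sight of them. The other columns have too little
variance for the remaining modes. They stay locked to the discriminator
and divide their variance according to \eqref{eq:maxmin}.

For $d=1$ and $\mu<\lambda-\theta$, the level is
$\omega^\star=(\lambda-\mu-\theta)/(\aT\lambda-\aG\mu)$. This is the limit
as $\tta\to0$ of the squared generator--discriminator overlap on the
partial-alignment branch of \citet{bd26}. The theorem identifies the
multi-feature form of that limit and shows that it attracts globally.

Only the two spectra enter \eqref{eq:maxmin}. Rotating the true moment can
destabilize the particular point $\V=\bU$ of the original coordinates, but
it does not change the target set.

\section{Fixed Points and Stability under Mismatch}\label{sec:fixed}

This section is deterministic. Its proofs are in Appendix~\ref{app:stab}.

\subsection{Discriminator response and reduced flow}

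On the column space $\cH$ of $\B$, define
\[
\D=\A-\tA-\theta,\qquad \K=\aT\A-\aG\tA .
\]
These operators satisfy
\begin{equation}\label{eq:KD}
\K-\D\succeq\theta,\qquad \K-\aT\D=\gamma\tA+\aT\theta,\qquad
\K-\aG\D=\gamma\A+\aG\theta .
\end{equation}
For every symmetric $\X$,
\begin{equation}\label{eq:lift}
f(\bG,\B^\top\X\B)=\B^\top(\D\X+\X\D-2\X\K\X)\B .
\end{equation}
Let $\cH_+$ be the positive spectral subspace of $\D$, with projector
$\bPi$. The \emph{response} $\Om$ is zero on $\cH_+^\perp$ and is defined
on $\cH_+$ by
\begin{equation}\label{eq:Omega}
\Om^{-1}=2\int_0^\infty e^{-t\D}\,\bPi\K\bPi\,e^{-t\D}\,dt .
\end{equation}
By \eqref{eq:KD}, $0\preceq\Om\prec1/\aT$. Moreover,
\begin{equation}\label{eq:riccati}
\D\Om+\Om\D=2\Om\K\Om .
\end{equation}
The matrix $\Ga^\star(\bG)=\B^\top\Om\B$ depends only on $\bG$.

\begin{lemma}[Frozen generator]\label{lem:frozen}
Let $\dot\X_t=\D\X_t+\X_t\D-2\X_t\K\X_t$ with $0\preceq\X_0\preceq\I$.
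\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $0\preceq\X_t\preceq\Om+o(1)$ as $t\to\infty$, uniformly in $\X_0$.
\item For each $\delta>0$, $\X_t\to\Om$ uniformly over those $\X_0$ with
$\bPi\X_0\bPi\succeq\delta\bPi$.
\item $\Om$ is continuous in $\B$, and $\Ga^\star$ is continuous on
$\mathcal X$.
\end{enumerate}
\end{lemma}

The \emph{reduced flow} on $\mathcal X$, in the slow time $\tta k/n$, is
$\dot\bG=g(\bG,\Ga^\star(\bG))$. We do not need uniqueness of its
solutions. At $\Ga=\Ga^\star(\bG)$, put
\begin{equation}\label{eq:T}
\T(\bG)=\J\B^\top(\theta+|\D|)^{-1}\Om\B\bE-\bL .
\end{equation}
Then $\B\T=\Om\B\bE-\B\bL$ and $g=\bG\T+\T^\top\bG$. Given a solution
$\bG(t)$, solve the linear equation $\dot\B=\B\T(\bG(t))$. The matrices
$\B^\top\B$ and $\bG$ obey the same linear equation, so they agree. Every
solution is therefore the Gram matrix of a path with fixed $\bU$ and
\begin{equation}\label{eq:reduced}
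\dot\vv_j=\mu_j(\Om-\omega_j)\vv_j,\qquad \omega_j=\vv_j^\top\Om\vv_j .
\end{equation}

\subsection{Sorted equilibria}

Let $\cE\subset\mathcal X$ be the compact set where every $\vv_j$ is an
eigenvector of $\Om$. At a point of $\cE$, we call the eigenvalues
$w_1<\dots<w_L$ of $\Om$ on $\cH$ its \emph{levels}. Let $\cH_l$ be the
eigenspaces, and put $\cI_l=\{i:\vu_i\in\cH_l\}$ and
$\cJ_l=\{j:\vv_j\in\cH_l\}$.

\begin{lemma}[Structure of equilibria]\label{lem:structure}
At a point of $\cE$, the operators $\A$ and $\tA$ preserve each $\cH_l$,
and each $\vu_i$ lies in some $\cH_l$. If $w_l>0$, then $\cH_l$ is spanned
by the modes in $\cI_l$, we have $\D=w_l\K$ on $\cH_l$, and
\[
w_l\le\bar\omega_i,\qquad \tA\vu_i=s_i(w_l)\vu_i\qquad(i\in\cI_l).
\]
The list of the levels of $\vu_1,\dots,\vu_d,\vv_1,\dots,\vv_d$ takes
finitely many values on $\cE$. It thus partitions $\cE$ into finitely many
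compact sets, which we call \emph{types}.
\end{lemma}

For a mode $i$ whose level exceeds $w_l$, define the \emph{defect}
\begin{equation}\label{eq:defect}
\operatorname{def}(i,l)=|\cJ_l|-\#\{i'\in\cI_l:\lambda_{i'}>\lambda_i\}.
\end{equation}
An equilibrium is \emph{sorted} if all its defects vanish. Let $\cE^\star$
be the set of sorted equilibria and $\cE^{\mathrm u}=\cE\setminus
\cE^\star$. Both are unions of types.

\begin{proposition}[Water-filling]\label{prop:sorted}
All defects are nonnegative. At a sorted equilibrium, $\vv_i$ has level
$\omega_i^\star$ and $\vu_i$ has level
$\min(\omega_i^\star,\bar\omega_i)$. Statements \textup{(i)--(iii)} of
Theorem~\ref{thm:main} hold there with $\delta=0$ and $\Ga=\Ga^\star$.
Moreover, if $\omega_i^\star<\omega_d^\star$, then $\mu_i>\mu_d$ and
$s_i(\omega_d^\star)>0$.
\end{proposition}

\subsection{Instability of the other equilibria}\label{sec:odd}

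For each type in $\cE^{\mathrm u}$, fix an $l$ for which some
$\operatorname{def}(i,l)$ is positive. Call a level, mode or column
\emph{upper} if its level exceeds $w_l$, and \emph{lower} otherwise. The
\emph{odd} entries of a $2d\times2d$ matrix are those that pair an upper
index with a lower one. For any state $x=(\bG,\Ga)$, let $p$ and $z$ be the
odd parts of $\bG$ and $\Ga$. The $\bU^\top\bU$ block of $p$ is always
zero. Since $\J,\N,\bE,\bL$ are diagonal, \eqref{eq:fg} gives
\begin{equation}\label{eq:odd}
g_{\mathrm{odd}}=\cM_0(x)p+\cM_1z,\qquad
f_{\mathrm{odd}}=\cN_1(x)p+\cN(x)z,\qquad
(f_1)_{\mathrm{odd}}=O(\|z\|).
\end{equation}
These linear maps are polynomial in $x$, and $\cM_1$ is constant.

\begin{proposition}[Hyperbolic instability]\label{prop:unstable}
Let $\bG^\circ\in\cE^{\mathrm u}$ and
$x^\circ=(\bG^\circ,\Ga^\star(\bG^\circ))$. At $x^\circ$ we have $p=z=0$,
and the following hold.
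\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The spectrum of $\partial f/\partial\Ga$ lies in $(-\infty,0]$, and
that of $\cN$ lies in $(-\infty,0)$.
\item The spectrum of $\cM=\cM_0-\cM_1\cN^{-1}\cN_1$ lies in
$\R\setminus\{0\}$.
\item $\cM$ has a left eigenvector $\ell$ with positive eigenvalue. If
$\boldsymbol\ell_j\in\cH$ is the gradient of $\ell(p)$ in $\vv_j$, then
$\boldsymbol\ell_j\perp\vv_j$ for all $j$, and
$\Om\boldsymbol\ell_j\ne\mathbf0$ for some $j$.
\end{enumerate}
\end{proposition}

\subsection{Absence of cycles}

Fix $t_0>0$. Let $\mathcal R\subset\mathcal X^2$ consist of
$\cE^\star\times\cE^\star$ and all pairs $(\bG(0),\bG(t_0))$ along
solutions of the reduced flow. This set is closed by the Arzel\`a--Ascoli
theorem. A \emph{$\xi$-chain} is a finite sequence in $\mathcal X$ whose
consecutive pairs are within $\xi$ of $\mathcal R$ in the maximum metric.

\begin{proposition}[Approximate trajectories]\label{prop:chains}
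For every $\delta>0$ there are $\xi>0$ and $N<\infty$ such that:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item every $\xi$-chain has at most $N$ terms at distance $\delta$ or more
from $\cE$;
\item every $\xi$-chain that begins and ends within $\xi$ of $\cE^\star$
stays within $\delta$ of $\cE^\star$.
\end{enumerate}
\end{proposition}

The proof uses two quantities. The first, $\Psi=\tr\D_+$, decreases until
each column lies in $\cH_+$ or is orthogonal to it. The second is a Fisher
information on $\cH_+$, which decreases once $\Psi$ is constant.

\section{Recovery and Mode Collapse}

In this section, ``eventually'' refers to the probability, the rates and
the range of iterations in Theorem~\ref{thm:main}, for any prescribed
$\delta>0$. For $n\ge2d$, the best expected payoff of the discriminator is
$\frac14\|\A-\tA\|_*$ plus a constant. The first corollary therefore
compares training with the global minimax solution.

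\begin{corollary}[Global near-optimality]\label{cor:opt}
Eventually
$\|\A-\tA_k\|_*\le\min_{\V}\|\A-\V\tLa\V^\top\|_*+2d\theta+\delta$, where
the minimum is over matrices with unit columns.
\end{corollary}

\begin{proof}
For any $\V$, Weyl's inequalities for a perturbation of rank $m$ give
$\tr(\A-\sum_{j\le m}\mu_j\vv_j\vv_j^\top)_+\ge\sum_{i>m}\lambda_i$. Hence
$\tr(\A-\tA)_+\ge\sum_{i>m}(\lambda_i-\mu_i)$. The matrix $\A-\tA$ has at
most $d$ positive eigenvalues, so at a sorted equilibrium
\[
\tr(\A-\tA)_+\le\Psi+d\theta
=\sum_{i>m}\big((\lambda_i-\theta)_+-\mu_i\big)+d\theta .
\]
Now use $\|\A-\tA\|_*=2\tr(\A-\tA)_+-\tr\La+\tr\tLa$.
\end{proof}

\begin{corollary}[Fooling the discriminator]\label{cor:fool}
Suppose that
\begin{equation}\label{eq:major}
\sum_{i\ge j}(\lambda_i-\theta)_+\le\sum_{i\ge j}\mu_i
\qquad(j=1,\dots,d).
\end{equation}
Then eventually $\|\Y_k\|\le\delta$ and $\A-\tA_k\preceq\theta+\delta$. In
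particular,
$\lambda_i\operatorname{dist}(\vu_i,\operatorname{span}\V_k)^2\le
\theta+\delta$ for all $i$. If \eqref{eq:major} fails, then
$\omega_d^\star>0$ and eventually
$\|\W_k^\top\vv_d\|^2\ge\omega_d^\star-\delta$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:major} says that
$\omega_d^\star=\max_j\omega(j,d)$ vanishes, that is, $m=d$. Apply
Theorem~\ref{thm:main}. If $\vx$ is the component of $\vu_i$ orthogonal to
$\V_k$, then
$\lambda_i\|\vx\|^4\le\vx^\top(\A-\tA_k)\vx\le(\theta+\delta)\|\vx\|^2$.
\end{proof}

As $\tta\to0$, the local test of \citet{bd26} at $\V=\bU$ requires
$\mu_i>\lambda_i-\theta$ for each mode. Globally only the tail sums
matter, because generator columns can move variance toward strong modes.
Condition \eqref{eq:major} holds for matched spectra. It also holds for the
isotropic choice $\mu_j=\tr\La/d$, whatever the true spectrum. In both
cases the traces agree, so eventually
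$\|\A-\tA_k\|_*\le2d\theta+\delta$.

\begin{corollary}[Mode collapse and exact recovery]\label{cor:collapse}
Put $\lambda_{\mathrm c}=\theta/(1-\aT\omega_d^\star)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep,leftmargin=2.4em]
\item If $\theta<\lambda_i\le\lambda_{\mathrm c}$, then eventually
$\|\V_k^\top\vu_i\|\le\delta$. If $\lambda_i>\lambda_{\mathrm c}$, then
$\sigma_i>0$ and eventually $\vu_i^\top\tA_k\vu_i\ge\sigma_i-\delta$.
\item If $\sum_{i\le j}\mu_i<\sum_{i\le j}(\lambda_i-\theta)_+$ for every
$j$, then eventually
$\|\tA_k-\sum_i\sigma_i\vu_i\vu_i^\top\|\le\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the last assertion of Proposition~\ref{prop:sorted}, $\sigma_i>0$ if and
only if $s_i(\omega_d^\star)>0$, which means
$\lambda_i>\lambda_{\mathrm c}$. Since $\sigma_i=(\lambda_i-\theta)_+$ for
$i\le m$, part (i) follows from Theorem~\ref{thm:main}(i)--(ii). The
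hypothesis of (ii) says that $\omega_1^\star=\min_j\omega(1,j)>0$, so
$m=0$.
\end{proof}

For example, let $\tLa=\mu\I$ with $d\mu<\sum_i(\lambda_i-\theta)_+$. All
levels then equal the root of $\sum_is_i(\omega)=d\mu$. If
$\lambda_d>\lambda_{\mathrm c}$, the generator recovers the true subspace
to arbitrary accuracy at a fixed discriminator rate. Stronger
underestimation causes collapse. Take $\tau=0.1$, $\eT=\eG=2$,
$(\lambda_1,\lambda_2)=(10,2)$ and $\mu=2$. Then $\theta=0.4$, the level is
$28/37$, and $\lambda_{\mathrm c}\approx2.39$. Training approaches
$\tA=4\vu_1\vu_1^\top$ from every start. The second mode is lost although
it is five times the onset threshold and satisfies $\mu_2=\lambda_2$.

Assumption (A.3) cannot simply be dropped.

\begin{proposition}[Correlated generator latents]\label{prop:nondiag}
Let $d=2$, $\lambda_1>\theta+4$, $\lambda_2<\theta$ and
$\tLa=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$
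with $0<\rho<1$. For either sign, if $\V_0$ is close enough to
$[\vu_1,\pm\vu_1]$, then eventually
$\|\tA_k-(2\pm2\rho)\vu_1\vu_1^\top\|\le\delta$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:main}.

\section{Discussion and Conclusion}

In the two-timescale regime, the solvable GAN converges globally in nearly
linear sample size, and the generator moment changes what it learns.
Majorization decides whether the discriminator is fooled. When it is not,
water-filling decides how much variance each remaining mode receives. Mode
collapse in this model is thus a property of the attractor, and restarting
the training does not cure it.

\smallskip\noindent\textbf{Limitations.}
The generator rate must be $O(1/\log n)$, because the discriminator may
need order $n\log n$ samples to find a forgotten direction. We do not know
whether a small constant rate suffices, and we do not treat the
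oscillatory phase. The dimension $d$ is fixed, the eigenvalues above
$\theta$ are simple, and the constants come partly from compactness. The
free columns are located only up to the inequality in
Theorem~\ref{thm:main}(ii).

\appendix

\section{Details of the Stability Analysis}\label{app:stab}

\paragraph{Proof of Lemma~\ref{lem:frozen}.}
Our bounds will be uniform, so by continuity we may assume that $\X_0$ is
invertible. Then
\[
\X_t^{-1}=\I+e^{-t\D}(\X_0^{-1}-\I)e^{-t\D}
+2\int_0^te^{-s\D}(\K-\D)e^{-s\D}\,ds .
\]
Drop the middle term, which is positive semidefinite. The remaining
quadratic form increases to $\vx^\top\Om^{-1}\vx$ for $\vx\in\cH_+$. It
increases to $+\infty$ for other $\vx$, because $\K-\D\succeq\theta$. Its
inverse therefore decreases to $\Om$, which proves (a).

For (b), take $\vx\in\cH_+$ and put
$\vx_t=e^{t\D}\X_0(\bPi\X_0\bPi)^{-1}e^{-t\D}\vx$, with the inverse taken
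on $\cH_+$. Then $\bPi\vx_t=\vx$, and
$\|(\I-\bPi)e^{-s\D}\vx_t\|\le\delta^{-1}\|e^{-t\D}\vx\|$ for
$0\le s\le t$. The middle term evaluated at $\vx_t$ is at most
$\delta^{-1}\|e^{-t\D}\vx\|^2$. These bounds decay exponentially, so
$\vx_t\to\vx$ and $\vx_t^\top\X_t^{-1}\vx_t\to\vx^\top\Om^{-1}\vx$. Taking
$\vx=\Om\vy$ gives
\[
\vy^\top\X_t\vy\ge2\vy^\top\vx_t-\vx_t^\top\X_t^{-1}\vx_t
\longrightarrow\vy^\top\Om\vy .
\]
Together with (a), this proves (b).

Nothing above changes if $\cH$ is enlarged, so for (c) we work in a fixed
space. Since $\K\preceq\D+C$, formula \eqref{eq:Omega} gives
$\Om\succeq\D_+(\D_++C)^{-1}$. Along a convergent sequence of matrices
$\B$, any limit point of the responses satisfies this bound and
\eqref{eq:riccati}. It is a stationary solution to which (b) applies, so it
equals $\Om$. Taking $\B=\bG^{1/2}$ gives the continuity of $\Ga^\star$.
\qed

\paragraph{Proof of Lemma~\ref{lem:structure}.}
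Each $\vv_j$ is an eigenvector of $\Om$, so $\Om$ commutes with $\tA$. On
$\cH_+$, the matrix $\X=\Om^{-1}-\aT\succ0$ satisfies
$\D\X+\X\D=2(\gamma\tA+\aT\theta)$. Taking the commutator with $\X$ gives
$[\D,\X]\X+\X[\D,\X]=0$, and hence $[\D,\X]=0$. Thus $\Om$ commutes with
$\D$, $\A$ and $\K$.

On $\cH_+$ we have $\A\succ\theta$. By (A.2), each $\cH_l$ with $w_l>0$ is
therefore spanned by modes, and all other modes lie in $\ker\Om$. On such
an $\cH_l$, equation \eqref{eq:riccati} gives $\D=w_l\K$, that is,
$(1-\aG w_l)\tA=(1-\aT w_l)\A-\theta$. Since $\tA\succeq0$, the displayed
claims follow.

Taking traces gives $\sum_{\cI_l}s_i(w_l)=\sum_{\cJ_l}\mu_j$. The left side
is strictly decreasing on $[0,\min_{\cI_l}\bar\omega_i]$, so the pair
$(\cI_l,\cJ_l)$ determines $w_l$. The list of levels is the diagonal of
$\Ga^\star$. It is continuous and takes finitely many values, so the types
are compact. \qed

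\paragraph{Proof of Proposition~\ref{prop:sorted}.}
Let $\mathbf S_l$ be the Gram matrix of the vectors $\sqrt{\mu_j}\vv_j$,
$j\in\cJ_l$. Its diagonal entries are the $\mu_j$, and its nonzero spectrum
is that of $\tA$ on $\cH_l$. The ordered eigenvalues of $\tA$ on $\cH_l$
dominate the numbers $s_i(w_l)$, $i\in\cI_l$. For $w_l>0$ they equal these
numbers. For $w_l=0$, use $\tA\succeq\A-\theta$ on $\cH_l$.

Let $i\in\cI_{l'}$ with $l'>l$. Since $w_l<w_{l'}\le\bar\omega_i$, every
$i'\in\cI_l$ with $\lambda_{i'}>\lambda_i$ satisfies
$s_{i'}(w_l)>s_i(w_{l'})\ge0$. So $\mathbf S_l$ has at least
$|\cJ_l|-\operatorname{def}(i,l)$ eigenvalues above $s_i(w_{l'})$. In
particular the defect is nonnegative.

Now let the equilibrium be sorted. For $j\in\cJ_l$ and $j'\in\cJ_{l'}$ with
$l<l'$, we obtain
\[
\mu_j\ge\lambda_{\min}(\mathbf S_l)>\max_{i\in\cI_{l'}}s_i(w_{l'})
=\lambda_{\max}(\mathbf S_{l'})\ge\mu_{j'} .
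\]
Thus $\cJ_1,\dots,\cJ_L$ are consecutive intervals, some possibly empty.
For $l<L$, the $|\cJ_l|$ strongest modes of $\cI_l$ exceed all modes of
higher level. Call the other modes of $\cI_l$ \emph{leftover}. They are
weaker than every mode of $\cI_L$. It follows that the $|\cJ_l|$ strongest
modes of $\cI_l$ have index set $\cJ_l$, and that $\cJ_L$ consists of
$\cI_L$ followed by all the leftover indices.

A leftover $i\in\cI_l$ has $s_i(w_l)=0$, because $\mathbf S_l$ has only
$|\cJ_l|$ eigenvalues. Hence $s_i(w_L)=0$, and the level of $\vu_i$ is
$\bar\omega_i$. Every other $\vu_i$ has the same level $\omega_i$ as
$\vv_i$. In both cases the level of $\vu_i$ is
$\min(\omega_i,\bar\omega_i)$.

Consequently the ordered eigenvalues of $\mathbf S_l$ dominate $s_i(w_l)$,
$i\in\cJ_l$, with equality if $w_l>0$. By Schur's theorem, the spectrum of
$\mathbf S_l$ majorizes its diagonal. Therefore
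$\sum s_i(\omega_i)\le\sum\mu_i$ on each final segment of $\cJ_l$. If
$w_l>0$, the reverse inequality holds on each initial segment.

Let $i\in\cJ_l=\{a,\dots,b\}$. For $j\le i$,
\[
\sum_{r=j}^bs_r(w_l)\le\sum_{r=j}^bs_r(\omega_r)\le\sum_{r=j}^b\mu_r .
\]
So $\omega(j,b)\le w_l$, and $\omega_i^\star\le w_l$. If $w_l>0$ and
$k\ge i$, then
\[
\sum_{r=a}^ks_r(w_l)\ge\sum_{r=a}^ks_r(\omega_r)\ge\sum_{r=a}^k\mu_r>0 .
\]
Strict monotonicity gives $\omega(a,k)\ge w_l$, and so
$\omega_i^\star\ge w_l$. Hence $\omega_i=\omega_i^\star$.

The space $\cH_+$ is thus spanned by the modes in $\cI^\star$. It contains
the columns $j>m$ and is orthogonal to the others. Statement (i) is the
formula for $\tA$ on $\cH_+$, statement (ii) follows from $\D\preceq0$ on
$\cH_+^\perp$, and (iii) lists the diagonal of $\Ga^\star$. Finally,
$w_L=\omega_d^\star$. If $\omega_i^\star<w_L$, then $\mu_i>\mu_d$ and
$\lambda_i$ exceeds a mode of $\cI_L$, so $s_i(w_L)>0$. \qed

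\paragraph{Proof of Proposition~\ref{prop:unstable}.}
Upper and lower vectors lie in different eigenspaces of $\Om$, so $p=z=0$.

\emph{Step 1: the discriminator block.}
The derivative of $f$ in $\Ga$ is $\X\mapsto\bH\X+\X\bH^\top$, where
$\bH=\bG\J-\theta-2\Ga\N$. Lemma~\ref{lem:structure} gives $\K\Om=\D_+$.
Hence
\begin{equation}\label{eq:H}
\B\bH^\top=-|\D|\B,\qquad \bH^\top=-\theta\ \text{ on }\ker\B=\ker\bG .
\end{equation}
The matrix $\bH$ has no odd entries. Its lower block has nonpositive
spectrum and its upper block has negative spectrum. This proves (a).

\emph{Step 2: perturbations of the columns.}
Call $\delta\V$ odd if it moves upper columns into the lower eigenspaces and
lower columns into the upper ones. Let $\iota(\delta\V)$ be the resulting
first-order change of $\bG$. The linearization of \eqref{eq:riccati} is
\begin{equation}\label{eq:linric}
|\D|\,\delta\Om+\delta\Om\,|\D|
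=-\delta\tA\,\Om-\Om\,\delta\tA+2\aG\Om\,\delta\tA\,\Om .
\end{equation}
It has a unique solution with only upper--lower blocks. Inserting this
solution in the linearization of \eqref{eq:reduced} defines a linear map
$\mathcal A$ on odd perturbations. By \eqref{eq:lift}, the change of
$\B^\top\Om\B$ equals $-\cN^{-1}\cN_1\iota(\delta\V)$. Therefore
$\cM\iota=\iota\mathcal A$.

The map $\mathcal A$ splits over pairs of a lower level $w=w_l$ and an upper
level $w'=w_{l'}$. Fix such a pair. Unprimed operators now act on $\cH_l$
and primed ones on $\cH_{l'}$. Let $\widehat\V$ and $\widehat\V'$ have as
columns the vectors $\sqrt{\mu_j}\vv_j$ of the two levels. Let $\X$ be the
$\cH_{l'}$ component of $\delta\widehat\V$, and $\X'$ the $\cH_l$ component
of $\delta\widehat\V'$. For $\Th:\cH_l\to\cH_{l'}$, define
\[
\mathcal L(\X,\X')=\X\widehat\V^\top+\widehat\V'\X'^\top,\quad
\Sigma(\X,\X')=(-\X,\X'),\quad
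\mathcal S\Th=\frac{w'-w}{\chi}\big(\D'\Th+\Th|\D|\big),
\]
where $\chi=w+w'-2\aG ww'>0$. The operator $\mathcal S$ is positive
definite. The corresponding block of $\delta\tA$ is $\mathcal L(\X,\X')$.
By \eqref{eq:linric}, that of $\delta\Om$ is
$-(w'-w)\mathcal S^{-1}\mathcal L(\X,\X')$. Since
$\mathcal L^*\Th=(\Th\widehat\V,\Th^\top\widehat\V')$, we obtain
\[
\mathcal A=-(w'-w)\,\mu\,\mathcal Q,\qquad
\mathcal Q=\Sigma+\mathcal L^*\mathcal S^{-1}\mathcal L ,
\]
where $\mu$ multiplies column $j$ by $\mu_j$.

We have $\mathcal L\Sigma\mathcal L^*\Th=\tA'\Th-\Th\tA$. The key identity
is
\begin{equation}\label{eq:key}
(\mathcal S+\mathcal L\Sigma\mathcal L^*)\Th
=\frac{w+w'-2\aT ww'}{\chi}\,(\A'\Th-\Th\A).
\end{equation}
For $w=0$ it is immediate, since $|\D|=-\D$ and $\chi=w'$. For $w>0$, the
left side minus $\A'\Th-\Th\A$ equals
\[
\mathcal S\Th-(\D'\Th-\Th\D)
=\frac2\chi\big[-w(1-\aG w')\D'\Th+w'(1-\aG w)\Th\D\big].
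\]
On each positive level, \eqref{eq:KD} gives
$(1-\aG w)\D=w(\gamma\A+\aG\theta)$. The last expression is thus
$-2\gamma ww'(\A'\Th-\Th\A)/\chi$, which proves \eqref{eq:key}.

The prefactor in \eqref{eq:key} is positive because $w,w'<1/\aT$. By (A.2),
the operator in \eqref{eq:key} is invertible. It has one negative
eigenvalue for each pair $i\in\cI_{l'}$, $i'\in\cI_l$ with
$\lambda_{i'}>\lambda_i$. The inertia of a symmetric block matrix is the sum
of the inertias of an invertible diagonal block and of its Schur
complement~\citep{haynsworth}. Apply this to both diagonal blocks of
$\left(\begin{smallmatrix}\Sigma&\mathcal L^*\\ \mathcal L&-\mathcal S
\end{smallmatrix}\right)$. It shows that $\mathcal Q$ is invertible and that
its number of negative eigenvalues is
\[
|\cI_{l'}|\,|\cJ_l|-\#\{(i,i')\in\cI_{l'}\times\cI_l:\lambda_{i'}>\lambda_i\}
=\sum_{i\in\cI_{l'}}\operatorname{def}(i,l).
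\]

So $\mathcal A$ has real nonzero spectrum and, by our choice of splitting, a
positive eigenvalue. The form $\mathcal Q$ is positive definite on
$\{\X=0\}$. Every right eigenvector with positive eigenvalue thus has
$\X\ne0$ for some pair of levels. The same holds for left eigenvectors,
which differ from right ones by the factor $\mu^{-1}$. The upper eigenspaces
lie in the span of $\bU$, so $\iota$ does not annihilate such a right
eigenvector. Hence $\cM$ has a positive eigenvalue.

\emph{Step 3: the remaining directions of $\bG$.}
We claim that the range of $\iota$ consists of the odd $p$ that vanish, as
bilinear forms, on $\ker\bG\times\ker\bG$. One inclusion is clear. For the
other, first subtract $\iota(\bU\,\delta\mathbf P)$, where
$\delta\mathbf P$ is the $\bU^\top\V$ block of $p$. Put
$\V^\perp=(\I-\bU\bU^\top)\V$, whose upper columns vanish. The last $d$
coordinates identify $\ker\bG$ with $\ker\V^\perp$. The remaining
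upper--lower block of $p$ therefore annihilates
$\ker\V^\perp_{\mathrm{low}}$. So it equals
$\delta\V_{\mathrm{up}}^\top\V^\perp_{\mathrm{low}}$ for some
$\delta\V_{\mathrm{up}}$ with columns in the range of
$\V^\perp_{\mathrm{low}}$. This perturbation is odd, which proves the claim.

Now take any odd $p$, and let $z=-\cN^{-1}\cN_1p$. Then
$p\J\Ga+\Ga\J p+\bH z+z\bH^\top=0$. For $\vb\in\ker\bG$, \eqref{eq:H} gives
$z\vb=(\theta-\bH)^{-1}\Ga\J p\vb$. Since
$\cM p=z\bE+\bE z-p\bL-\bL p$, equations \eqref{eq:T} and \eqref{eq:H}
yield
\[
\va^\top(\cM p)\vb=(\T\va)^\top p\,\vb+\va^\top p\,(\T\vb)
\qquad(\va,\vb\in\ker\bG).
\]
At an equilibrium $\B\T=0$, so $\T$ preserves $\ker\bG$. On the last $d$
coordinates it acts as
\[
-\tLa\V^\top(\theta+|\D|)^{-1}\Om\V\tLa-\diag(\mu_j\omega_j).
\]
This matrix is symmetric and has no odd entries. It is negative definite on
upper indices and negative semidefinite on lower ones. The map induced by
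$\cM$ on the quotient by the range of $\iota$ thus has negative spectrum.
With Step 2, this proves (b).

A left eigenvector $\ell$ of $\cM$ with positive eigenvalue cannot descend
to this quotient. So $\ell\circ\iota$ is a nonzero left eigenvector of
$\mathcal A$. By Step 2, some $\boldsymbol\ell_j$ has a nonzero upper
component, and $\Om\boldsymbol\ell_j\neq\mathbf0$. Each $\boldsymbol\ell_j$
is a combination of vectors on the side opposite to $\vv_j$, so it is
orthogonal to $\vv_j$. \qed

\paragraph{Proof of Proposition~\ref{prop:chains}.}
Along \eqref{eq:reduced}, every symmetric $\X$ satisfies
\begin{equation}\label{eq:cov}
\tr(\X\dot{\tA})=2\sum_j\mu_j^2
\big(\vv_j^\top\X\Om\vv_j-\omega_j\,\vv_j^\top\X\vv_j\big).
\end{equation}

\emph{Step 1: the first monotone quantity.}
The function $\Psi=\tr\D_+$ is Lipschitz along solutions, and
$\Psi(t')\ge\tr(\bPi(t)\D(t'))$ with equality at $t'=t$. Wherever it is
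differentiable,
\[
\dot\Psi=-\tr(\bPi\dot{\tA})
=-2\sum_j\mu_j^2\,\omega_j\big(1-\|\bPi\vv_j\|^2\big)\le0 .
\]
Suppose $\Psi$ is constant on $[0,t_0]$. At every interior time, each column
then lies in $\cH_+$ or in $\cH_+^\perp$. So $\bPi$ commutes with $\tA$, and
hence with $\A$. By (A.2), $\cH_+$ is spanned by a set $\cI$ of modes, and
$\Psi=\sum_{\cI}(\lambda_i-\theta)-\sum_{\vv_j\in\cH_+}\mu_j$. There are
finitely many such values.

\emph{Step 2: the second monotone quantity.}
On $\cH_+$, put $\Z=\Om^{-1}-\aG\succ0$ and
$\mathbf C=\bPi(\gamma\A+\aG\theta)\bPi$. By \eqref{eq:KD} and
\eqref{eq:riccati}, $\D\Z+\Z\D=2\mathbf C$ and $\mathbf C\succeq\aT\theta$
on $\cH_+$. Define
\[
F=\tr(\mathbf C\Z)
=\max_{\X=\X^\top}\big[\,2\tr(\mathbf C\X)-\tr(\D\X^2)\,\big],
\]
with $\X$ acting on $\cH_+$. Testing with rank-one $\X$ gives
\begin{equation}\label{eq:blowup}
F\ge(\aT\theta)^2/\lambda_{\min}(\D|_{\cH_+}).
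\end{equation}
Consider a solution with constant $\Psi$, and an interval on which
$\dim\cH_+$ is constant. There $\bPi$ is continuous and takes finitely many
values, so $\bPi$ and $\mathbf C$ are constant. Hence
$\dot F=\tr(\Z^2\dot{\tA})$. On $\cH_+$, the matrix $\Z^2$ is a strictly
decreasing function of $\Om$. By \eqref{eq:cov} and Chebyshev's association
inequality, $\dot F\le0$, with equality only if every $\vv_j$ is an
eigenvector of $\Om$.

The times at which $\dim\cH_+$ is maximal form a relatively open subset of
$[0,t_0]$. By \eqref{eq:blowup}, no positive eigenvalue of $\D$ can tend to
zero while $F$ is nonincreasing. So each component of this subset contains
$t_0$.

\emph{Step 3: limits of closed chains.}
Let $\mathcal Z$ be a Hausdorff limit of closed $\xi$-chains as $\xi\to0$,
and let $\mathcal R_{\mathcal Z}=\mathcal R\cap\mathcal Z^2$. Consecutive
pairs of these chains accumulate only on $\mathcal R_{\mathcal Z}$. Hence
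every point of $\mathcal Z$ has a successor under $\mathcal R_{\mathcal Z}$.
Also, any two points of $\mathcal Z$ are joined inside $\mathcal Z$ by
arbitrarily fine chains of $\mathcal R_{\mathcal Z}$.

We use the following principle. Let $\phi$ be continuous on $\mathcal Z$ and
nonincreasing along $\mathcal R_{\mathcal Z}$, and suppose that equality
occurs at only finitely many values. Then $\phi$ is constant. Otherwise,
choose a value $a$ outside this finite set and strictly between the extremes
of $\phi$. By compactness there is $\kappa>0$ such that successors of points
of $\{\phi\le a+\kappa\}$ lie in $\{\phi\le a-\kappa\}$. Fine chains then
cannot leave $\{\phi\le a\}$, a contradiction.

By Proposition~\ref{prop:sorted}, the quantities $\Psi$, $\dim\cH_+$ and $F$
are constant on $\cE^\star$. The principle and Step 1 show that $\Psi$ is
constant on $\mathcal Z$. Let $r$ be the maximum of $\dim\cH_+$ on
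$\mathcal Z$. If $r=0$, then $\Om=0$ on $\mathcal Z$ and along the solutions
that join its points, so these solutions are stationary.

If $r>0$, put $\phi=-1/F$ where $\dim\cH_+=r$, and $\phi=0$ elsewhere on
$\mathcal Z$. This function is continuous by \eqref{eq:blowup}. Consider a
solution that joins two points of $\mathcal Z$ and starts with
$\dim\cH_+=r$. By Step 2 its dimension is maximal at $t_0$, so it equals $r$
throughout. Then $F$ decreases strictly unless the solution is stationary.
By Lemma~\ref{lem:structure}, $F$ takes finitely many values on $\cE$. The
principle shows that $\phi$ is a negative constant, and all these solutions
are stationary.

In both cases $\mathcal Z\subset\cE$, and $\mathcal R_{\mathcal Z}$ contains
only diagonal pairs and pairs in $\cE^\star\times\cE^\star$. Therefore
$\mathcal Z\subset\cE^\star$ or $\mathcal Z\subset\cE^{\mathrm u}$.

\emph{Step 4: conclusion.}
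By Step 3, for small $\xi$ no closed $2\xi$-chain has a term at distance
$\delta$ or more from $\cE$. Cover $\mathcal X$ by $N$ sets of diameter at
most $\xi$. Two such terms of a $\xi$-chain cannot lie in the same set, since
they would produce a closed $2\xi$-chain. This proves (a). A chain as in (b)
can be closed using $\cE^\star\times\cE^\star$. If (b) failed for all $\xi$,
some limit $\mathcal Z$ would meet both $\cE^\star$ and its complement,
contradicting Step 3. \qed

\section{Proof of the Main Theorem}\label{app:main}

Write $h=\tta/n$, let $\Delta$ denote the change in one iteration, and let
$\E_k$ be conditional expectation given the past. For random terms,
$O(\cdot)$ refers to conditional $L^a$ norms for every fixed $a<\infty$. An
event holds \emph{with overwhelming probability} if its complement has
probability $O(n^{-a})$ for every $a$. Throughout, $\eps\to0$ as
$n\to\infty$.

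\subsection{One-step expansion}\label{app:step}

Condition on the latent variables and on the projections of the noise onto
the span of $\bU,\V,\W$. The quantities $\|\vy\|^2-n\eT$, $\|\ty\|^2-n\eG$
and $\vy^\top\ty$ then have size $O(\sqrt n)$ and mean $O(1)$. So the Gram
matrix of the discriminator before retraction is
\[
\I+\frac{2\tau}n\W^\top(\aT\vy\vy^\top-\aG\ty\ty^\top)\W+\mathbf e .
\]
Here and below, $\mathbf e$ denotes a term of size $O(n^{-3/2})$ and
conditional mean $O(n^{-2})$. We expand both retractions on the event that
the normalizing matrices are within $1/2$ of the identity. This event has
overwhelming probability, and overlaps are always bounded. Put
\begin{align*}
\delta\vv_j&=\widetilde c_j(\I-\vv_j\vv_j^\top)\W\W^\top\ty,\qquad
\delta\B=[\mathbf0,\delta\V],\qquad
\zeta^G=\delta\B^\top\B+\B^\top\delta\B,\\
\zeta^Y&=\B^\top(\vy\vy^\top-\ty\ty^\top)\W
-\Y\W^\top(\aT\vy\vy^\top-\aG\ty\ty^\top)\W,
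\end{align*}
and $\zeta^\Gamma=\zeta^Y\Y^\top+\Y(\zeta^Y)^\top$. The expansion gives
\begin{equation}\label{eq:step}
\Delta\bG=h\zeta^G+O(h^2),\qquad
\Delta\Y=\frac\tau n\zeta^Y+h\,\delta\B^\top\W+\mathbf e .
\end{equation}
We have $\E_k\zeta^G=g$ and $\E_k[\delta\B^\top\W]=(\bE-\bL)\Y$. Since
$\aT\eT-\aG\eG=\eT-\eG+\theta$, we also have
$\E_k\zeta^Y=(\bG\J-\theta)\Y-\Y\Y^\top\N\Y$. This recovers \eqref{eq:ode}
and gives
\begin{equation}\label{eq:stepGamma}
\Delta\Ga=\frac\tau n\big(\zeta^\Gamma+O(\eps+n^{-1/2})\big),\qquad
\E_k\Delta\Ga=\frac\tau n(f+\eps f_1)+O(n^{-2}).
\end{equation}

The joint law of $(\zeta^G,\zeta^Y)$ depends only on $(\bG,\Y)$, and its
moments are continuous in these variables. By the inequalities of Burkholder
and Gronwall, $(\bG,\Y)$ follows \eqref{eq:ode} on bounded time intervals
with error $O(n^{-1/2})$, uniformly in the starting state.

\subsection{The discriminator tracks its response}

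\begin{proposition}\label{prop:track}
For all $\delta,M>0$ there are $c,C>0$ such that, for $\tta\le c/\log n$,
large $n$, any initial state and any $k\ge Cn\log n$,
\[
\mathbb P\big(\|\Ga_k-\Ga^\star(\bG_k)\|>\delta\big)\le n^{-M}.
\]
Assumptions \textup{(A.2)} and \textup{(A.3)} are not needed here.
\end{proposition}

\begin{proof}
Fix $\bG^\circ\in\mathcal X$. We find $\rho,C^\circ>0$ with the following
property. Let $\|\bG_0-\bG^\circ\|<\rho$ and $C'\ge C^\circ$, and let
$\tta\log n$ be small in terms of $C'$. Then
$\|\Ga_k-\Ga^\star(\bG^\circ)\|\le\delta/2$ at $k=\lceil C'n\log n\rceil$,
with probability at least $1-n^{-M-1}$. Up to that iteration,
$\|\bG-\bG^\circ\|\le2\rho$ with overwhelming probability, by
\eqref{eq:step}. The proposition then follows from the continuity of
$\Ga^\star$, a finite cover of $\mathcal X$ and the Markov property.

\emph{Step 1: setup.}
Call a state \emph{admissible} if $\|\bG-\bG^\circ\|\le\rho'$ and
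$\Ga\preceq\Ga^\star(\bG^\circ)+\rho'$. We will choose $\rho'$ small, and then
$\rho$ much smaller. Every $\Ga$ has the form $\B^\top\X_0\B$ with
$0\preceq\X_0\preceq\I$. Apply \eqref{eq:lift}, Lemma~\ref{lem:frozen}(a) and
the ODE approximation on each time interval of a fixed large length. With
overwhelming probability, all states after the first such interval are
admissible. Let $r=\dim\cH_+$ at $\bG^\circ$. If $r=0$ we are done, so assume
$r\ge1$.

The nonzero eigenvalues of $\bG^\circ\J$ are those of $\A-\tA$, and they are
semisimple. Split $\vy\in\R^{2d}$ as $(\vy_u,\vy_c,\vy_s)$ according to the
positive, zero and negative eigenvalues of $\bG^\circ\J-\theta$. The first
part has dimension $r$. The first two together have dimension at most $d$,
because $\A-\tA$ has at most $d$ positive eigenvalues. In adapted Euclidean
norms there is $\kappa\in(0,\frac12)$ such that $e^{\bG^\circ\J-\theta}$
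multiplies $\|\vy_u\|^2$ by at least $1+2\kappa$, fixes $\vy_c$, and
multiplies $\|\vy_s\|^2$ by at most $1-2\kappa$. For $b\ge1$, put
\[
N_\pm(\vy)=b\|\vy_u\|^2\pm\|\vy_c\|^2-\|\vy_s\|^2 .
\]

Observe the chain every $\lceil n/\tau\rceil$ iterations. From an admissible
state, the next observed value of $\Y$ is $\Y^++\boldsymbol\xi/\sqrt n$.
Here $\Y^+$ solves \eqref{eq:ode} for unit time and $\boldsymbol\xi=O(1)$. By
\eqref{eq:ode}, $\Y^+=\boldsymbol\Phi\Y\mathbf O$, where $\boldsymbol\Phi$ is
the left propagator of $\bG\J-\theta+\eps(\bE-\bL)$ and $\mathbf O$ is the
right propagator of $-\Y^\top\N\Y$. For $\va\in\R^d$, let
$\va^+=\mathbf O^{-1}\va$. Along the flow, the derivative of $\|\va\|^2$ is
$2(\Y\va)^\top\N\Y\va$. Hence
\begin{equation}\label{eq:transport}
\Y^+\va^+=\boldsymbol\Phi\Y\va,\qquad
\big|\|\va^+\|^2-\|\va\|^2\big|\le C\|\Y\va\|^2 .
\end{equation}
If $\rho'$ and $\eps$ are small in terms of $b$, then $\boldsymbol\Phi$ is
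close enough to $e^{\bG^\circ\J-\theta}$ that
\begin{equation}\label{eq:cones}
N_\mp(\boldsymbol\Phi\vy)\ge(1\pm\kappa)N_\mp(\vy)+\tfrac\kappa2\|\vy\|^2 .
\end{equation}

\emph{Step 2: two recursions.}
Let $\alpha/n$ be the $r$-th largest eigenvalue of the form
$\va\mapsto N_-(\Y\va)$. Let $\beta\ge0$ be the least number such that
$N_+(\Y\va)\ge-\beta\|\va\|^2/n$ for all $\va$. The $s$ rows of
$\Ga^\star(\bG^\circ)$ vanish, so $\beta/n\le C\rho'$ at admissible states.
By \eqref{eq:transport} and \eqref{eq:cones}, there is $\kappa_1>0$,
independent of $b$, such that
\begin{equation}\label{eq:plus}
N_+(\Y^+\va)\ge-(1-\kappa)\frac\beta n\|\va\|^2+\kappa_1\|\Y^+\va\|^2
\qquad(\va\in\R^d).
\end{equation}
In the same way, for a small constant $\delta_0>0$ and $\alpha\ge0$,
\[
N_-(\Y^+\va)\ge(1+\kappa)\min(\alpha/n,\delta_0)\|\va\|^2
+\kappa_1\|\Y^+\va\|^2
\]
on a subspace of dimension $r$. The terms with $\kappa_1$ absorb the cross
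terms with $\boldsymbol\xi$. So the next values $\alpha',\beta'$ satisfy
\begin{equation}\label{eq:rec}
\begin{aligned}
\beta'&\le(1-\kappa)\beta+C\|\boldsymbol\xi\|^2,\\
\alpha'&\ge(1+\kappa)\min(\alpha,\delta_0n)-C\|\boldsymbol\xi\|^2
\qquad\text{if }\alpha\ge0,
\end{aligned}
\end{equation}
where $C$ depends on $b$.

\emph{Step 3: noise makes $\alpha$ positive.}
We choose $b$ so that, for all $\alpha_0,\beta_0$, there is $p_0>0$ with
\begin{equation}\label{eq:kick}
\mathbb P(\alpha'\ge2\alpha_0)\ge p_0
\end{equation}
from every admissible state with $\beta\le\beta_0$, for large $n$. It
suffices to get a positive lower limit along sequences of such states with
$n\to\infty$, and we may pass to subsequences. Assume that $(\bG,\Y)$
converges. Linearize \eqref{eq:step} around the ODE and apply the martingale
central limit theorem. Then $\boldsymbol\xi$ converges to a centered Gaussian
with covariance
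\[
\tau\int_0^1\mathcal D_t\operatorname{Cov}_t(\zeta^Y)\mathcal D_t^\top dt,
\]
where $\mathcal D_t$ is the linearized flow from time $t$ to time $1$.

A unit linear functional of the $u$ rows of $\Y$ has the form
$\tr(\mathbf F^\top\Y)$. Applied to $\zeta^Y$, it contains the term
$-\eG\,\ta^\top(\I-\W\W^\top)\B\mathbf F\,\W^\top\ta$. This term is
uncorrelated with the others and has variance
$\eG^2\tr(\mathbf F^\top(\bG-\Ga)\mathbf F)$. At $\bG^\circ$, the map
$\mathbf F\mapsto\B\mathbf F$ is injective on these functionals, and
$\Om\prec\I$. The Riccati flow preserves order, by the formula in the proof
of Lemma~\ref{lem:frozen}. So the variance is bounded below along the whole
ODE path when $\rho'$ is small. Times $t$ near $1$ then show that the
limiting covariance of $\boldsymbol\xi_u$ is bounded below. By Gaussian
regression, each value of $\boldsymbol\xi_u$ with operator norm one extends
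to a point $\boldsymbol\xi^\circ$ of the limiting support with
$\|\boldsymbol\xi^\circ\|\le C_1$. The constant $C_1$ does not depend on $b$.

By the dimension count in Step 1, $\ker\Y^+_c$ contains a subspace of
dimension $r$. On it, $N_-(\Y^+\va)=N_+(\Y^+\va)$. By polar decomposition,
choose $\boldsymbol\xi^\circ_u$ to be an isometry on this subspace with
$\langle\Y_u^+\va,\boldsymbol\xi^\circ_u\va\rangle\ge0$, and zero on its
orthogonal complement. For unit $\va$ in the subspace and $R>0$,
\eqref{eq:plus} gives
\[
N_-\Big(\Y^+\va+\frac{R\boldsymbol\xi^\circ\va}{\sqrt n}\Big)
\ge\frac{\big[b-(1+2/\kappa_1)C_1^2\big]R^2-\beta}{n}
+\frac{\kappa_1}2\|\Y^+\va\|^2 .
\]
Fix $b=1+(1+2/\kappa_1)C_1^2$. If
$\|\boldsymbol\xi-R\boldsymbol\xi^\circ\|\le1$, then
$\alpha'\ge R^2-\beta_0-C$. Along a subsequence on which
$\boldsymbol\xi^\circ$ converges, the probability of this event has a
positive lower limit. Taking $R$ large proves \eqref{eq:kick}.

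\emph{Step 4: geometric decay.}
Let $\psi(\alpha)=\alpha_0/\max(\alpha,\alpha_0)$ and
$\mathcal V=(1+\epsilon_1\beta)\psi(\alpha)$. Choose $\alpha_0$ and $\beta_0$
large, and then $\epsilon_1$ small. We claim that
$\E\mathcal V'\le(1-c)\mathcal V$ from every admissible state with
$\alpha<\delta_0n$.
\begin{itemize}[nosep,leftmargin=*]
\item If $\alpha\ge\alpha_0$, then \eqref{eq:rec} gives
$\psi(\alpha')\le\psi(\alpha)/(1+\kappa/2)$ outside an event of probability
$O(\alpha^{-4})$. Also
$1+\epsilon_1\beta'\le(1+\epsilon_1\beta)(1+C\epsilon_1\|\boldsymbol\xi\|^2)$.
Hence $\E\mathcal V'/\mathcal V\le(1+C\epsilon_1)/(1+\kappa/2)+C\alpha_0^{-2}$.
\item If $\alpha<\alpha_0$ and $\beta>\beta_0$, then
$\E\mathcal V'\le1+\epsilon_1(1-\kappa/2)\beta$.
\item If $\alpha<\alpha_0$ and $\beta\le\beta_0$, then \eqref{eq:kick} gives
$\E\mathcal V'\le1-p_0/2+\epsilon_1(\beta_0+C)$.
\end{itemize}
This proves the claim. At these states $c/n\le\mathcal V\le Cn$. The
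probability of remaining admissible with $\alpha<\delta_0n$ for $t$
observations is thus at most $Cn^2e^{-ct}$.

So $\alpha$ reaches $\delta_0n$ within $O(\log n)$ observations, with the
required probability. By \eqref{eq:rec}, it stays above this value with
overwhelming probability. Then $b\Y_u\Y_u^\top\succeq\delta_0$. At
$\bG^\circ$, this is the hypothesis of Lemma~\ref{lem:frozen}(b). That lemma
and the ODE approximation on a final interval of fixed length give
$\|\Ga_k-\Ga^\star(\bG^\circ)\|\le\delta/2$, provided $\rho$ is small.
\end{proof}

\subsection{Escape from unsorted equilibria}

\begin{proposition}\label{prop:escape}
Let $\mathcal K\subset\cE^{\mathrm u}$ be a type and let
$n^{-1/2}\le\tta\le1/\log n$. There are $\delta,c,C>0$ such that, for large
$n$ and any initial state,
\[
\mathbb P\big(\operatorname{dist}(\bG_k,\mathcal K)\le\delta\text{ and }
\|\Ga_k-\Ga^\star(\bG_k)\|\le\delta\ \text{ for all }k\le t/h\big)
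\le Ch^{-2}e^{-ct}.
\]
\end{proposition}

\begin{proof}
Use the notation of Section~\ref{sec:odd}, and put
$s=\|p\|^2+\eps^2\|z\|^2$. We construct a function $q(x)$ such that, in the
region described in the statement,
\begin{equation}\label{eq:q}
|q|\le Cs,\qquad \E_k\Delta q\ge ch(s+h),\qquad
\Delta q=O\big(h\sqrt{s+h}\big).
\end{equation}
We first work near one point $x^\circ$ with $\bG^\circ\in\mathcal K$.

\emph{Step 1: a corrector.}
The fluctuations of $z$ are much larger than those of $p$, so we remove
their effect on the drift of $p$. Let $b_0=(0,f)$. Modify $b_0$ and $\cN$
outside a small ball around $x^\circ$, keeping them smooth with bounded
derivatives, so that $Db_0$ and $\cN$ are everywhere close to their values at
$x^\circ$. Let $\varphi_t$ be the flow of $b_0$, and let $\mathcal U_t(x)$
solve $\dot{\mathcal U}_t=\cN(\varphi_tx)\,\mathcal U_t$ with
$\mathcal U_0=\mathrm{id}$.

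By Proposition~\ref{prop:unstable}(a), the propagators of this linear
equation decay at a fixed exponential rate. By the same result, the first two
derivatives of $\varphi_t$ grow at an exponential rate that is arbitrarily
small when the ball is small. Hence
\[
\Xi(x)=\int_0^\infty\cM_1\,\mathcal U_t(x)\,dt
\]
is bounded and has two bounded continuous derivatives. Differentiating
$\Xi(\varphi_tx)\,\mathcal U_t(x)=\int_t^\infty\cM_1\mathcal U_{t'}(x)\,dt'$
at $t=0$ gives
\[
D\Xi\cdot b_0+\Xi\cN+\cM_1=0,\qquad \Xi(x^\circ)=-\cM_1\cN(x^\circ)^{-1}.
\]
Put $\hat p=p+\eps\,\Xi(x)z$ and
$\zeta=\zeta^G_{\mathrm{odd}}+\Xi(x^\circ)\zeta^\Gamma_{\mathrm{odd}}$. Near
$x^\circ$, equations \eqref{eq:odd}, \eqref{eq:step} and
\eqref{eq:stepGamma} give
\begin{equation}\label{eq:phat}
\begin{aligned}
\E_k\Delta\hat p&=h\big[\cM p
+O\big(\|x-x^\circ\|\,\|p\|+\eps\|z\|+n^{-1}\big)\big],\\
\Delta\hat p&=h\big[\zeta+O\big(\|x-x^\circ\|+\eps+n^{-1/2}\big)\big].
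\end{aligned}
\end{equation}

\emph{Step 2: the unstable direction is excited.}
At a state with $x=x^\circ$, Proposition~\ref{prop:unstable}(c) shows that
$\ell(\zeta)$ is the sum of
$\sum_j\widetilde c_j\,\boldsymbol\ell_j^\top\W\W^\top\ty$, a quadratic form
in $\ty$, and a quadratic form in $\vy$. Suppose that $\ell(\zeta)$ vanishes
almost surely. Its quadratic part in $\ta$ vanishes, so the form in $\ty$ is
zero. Its linear part in $\ta$ then gives
$\sum_j\widetilde c_j\W^\top\boldsymbol\ell_j=\mathbf0$ almost surely. Taking
second moments yields
$\sum_j\mu_j\boldsymbol\ell_j^\top\Om\boldsymbol\ell_j=0$, a contradiction.
By compactness, $\E_k\ell(\zeta)^2\ge c$ near $x^\circ$.

\emph{Step 3: the local function.}
Solving Lyapunov equations on the stable and unstable subspaces of $\cM$
gives a symmetric $\mathcal C$ with
$\mathcal C\cM+\cM^\top\mathcal C\succeq\mathrm{id}$. Adding a positive
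multiple of $\ell\otimes\ell$ preserves this inequality. By Step 2, we may
thus assume that $\E_k\langle\zeta,\mathcal C\zeta\rangle\ge2$ near
$x^\circ$. Let $\mathcal P$ be symmetric with
$\mathcal P\cN+\cN^\top\mathcal P=-\mathrm{id}$ at $x^\circ$. In a small ball
and for large $n$, \eqref{eq:phat} and \eqref{eq:stepGamma} give
\begin{align*}
\E_k\Delta\langle\hat p,\mathcal C\hat p\rangle
&\ge h\big(\tfrac12\|p\|^2-C\eps^2\|z\|^2-Cn^{-2}\big)+h^2,\\
-\eps^3\,\E_k\Delta\langle z,\mathcal Pz\rangle
&\ge h\eps^2\big(\tfrac12\|z\|^2-C\|p\|^2-Cn^{-1}\big).
\end{align*}
Both $n^{-2}$ and $\eps^2/n$ are $o(h)$. So, for a large constant $R$, the
function
$q=\langle\hat p,\mathcal C\hat p\rangle-R\eps^3\langle z,\mathcal Pz\rangle$
satisfies the first two bounds in \eqref{eq:q} in this ball. The third
follows from $\Delta\hat p=O(h)$ and $\eps\Delta z=O(h)$.

\emph{Step 4: gluing.}
Cover $\mathcal K$ by finitely many small balls, with local functions $q_a$.
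All of them use the same $s$. Let $\chi_a(\bG)$ be a subordinate smooth
partition of unity near $\mathcal K$, and put $q=\sum_a\chi_aq_a$. We have
$\Delta\chi_a=O(h)$ and $|\E_k\Delta\chi_a|\le Ch(\|g\|+h)$. The additional
terms in $\E_k\Delta q$ are therefore at most
$Chs(\|g\|+h)+Ch^2\sqrt{s+h}$ in size. Since $g$ vanishes at equilibria,
\eqref{eq:q} holds for small $\delta$ and large $n$.

\emph{Step 5: a supermartingale.}
Let $a=R'h$ with $R'\ge1$, and put $\varrho=\sqrt{q^2+a^2}$ and
$\phi(q)=\varrho-q$. Then $\phi'=-\phi/\varrho$, $\phi''=a^2/\varrho^3$ and
$\phi\ge a^2/(2\varrho)$. Treating $|u|\le\varrho/2$ and $|u|>\varrho/2$
separately gives
\[
\phi(q+u)\le\phi(q)+\phi'(q)u+\frac{4a^2u^2+16u^4}{\varrho^3}.
\]
Take $u=\Delta q$. By \eqref{eq:q}, the last term has conditional mean at
most
\[
\frac{Ca^2h^2(s+h)}{\varrho^3}\le\frac{2C}{R'}\,\phi(q)\,\frac{h(s+h)}{\varrho}.
\]
For large $R'$, the linear term dominates. Since $\varrho\le C(s+h)$, we
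obtain $\E_k\phi(q_{k+1})\le(1-ch)\phi(q_k)$ in the region considered. There
$ch^2\le\phi\le C$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Conclusion of the proofs}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The quantities in (i)--(iii) are continuous functions of $(\bG,\Ga)$. By
Propositions~\ref{prop:sorted} and~\ref{prop:track}, it suffices to show that
$\operatorname{dist}(\bG_k,\cE^\star)\le2\delta$ in the stated range, for
arbitrarily small $\delta$.

Take $\delta$ so small that Proposition~\ref{prop:escape} applies with radius
$2\delta$ to every type in $\cE^{\mathrm u}$, and that distinct types are
more than $6\delta$ apart. Choose $t_0$ with $t_0\sup\|g\|\le\delta/2$. Let
$\xi_1\le\delta$ be given by Proposition~\ref{prop:chains}(b) for $\delta$.
Let $\xi\le\xi_1$ and $N$ be given by Proposition~\ref{prop:chains}(a) for
$\xi_1$. Apply Proposition~\ref{prop:track} with a tolerance
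$\delta'\le\delta$. Starting at $k_0=\lceil Cn\log n\rceil$, sample $\bG_k$
every $\lceil t_0/h\rceil$ iterations.

By union bounds, the following hold for $k_0\le k\le n^{M+2}$ with
probability at least $1-n^{-M}$.
\begin{enumerate}[nosep,leftmargin=*]
\item $\|\Ga_k-\Ga^\star(\bG_k)\|\le\delta'$.
\item Between consecutive samples, the partial sums of $\Delta\bG-hg$ are
uniformly $o(1)$. This follows from \eqref{eq:step} and Burkholder's
inequality.
\item $\bG_k$ never stays within $2\delta$ of a type in $\cE^{\mathrm u}$ for
$C\log n/h$ consecutive iterations. This follows from item 1,
Proposition~\ref{prop:escape} and $h\ge n^{-3/2}$.
\end{enumerate}
By items 1 and 2, the path between two samples solves the integral form of
the reduced flow up to $C\delta'+o(1)$. The vector field is continuous. By
the Arzel\`a--Ascoli theorem, the samples form a $\xi$-chain once $\delta'$
is small and $n$ is large. Also, $\bG$ moves by at most $\delta$ between
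samples.

At most $N$ samples are at distance $\xi_1$ or more from $\cE$. During a run
of consecutive samples within $\xi_1$ of $\cE^{\mathrm u}$, the path stays
within $2\delta$ of a single type. By item 3, such a run has length
$O(\log n)$. Hence every $C\log n$ consecutive samples include one within
$\xi_1$ of $\cE^\star$. In particular, $\cE^\star$ is nonempty. By
Proposition~\ref{prop:chains}(b), all samples between the first and the last
of these visits are within $\delta$ of $\cE^\star$. The first visit occurs by
iteration $Cn\log n/\tta$, and the last occurs after iteration $n^M$. \qed

\paragraph{Proof of Proposition~\ref{prop:nondiag}.}
Since $\|\tA\|\le\tr\tA<4$, the operator $\D$ has exactly one positive
eigenvalue for every $\V$. Let $\vx$ be its unit eigenvector. Then
$\Om=\omega\vx\vx^\top$ with $\omega>0$. The lift through \eqref{eq:T} does
not use (A.3), and gives
\[
\dot\V=\Om\V\tLa-\V\diag(\V^\top\Om\V\tLa).
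\]
This is $-\omega/2$ times the gradient of $\Psi=\lambda_{\max}(\D)$ on the
product of spheres. The function $\Psi$ is smooth and semialgebraic, so it
has finitely many critical values.

With $p_j=\vu_1^\top\vv_j$, we have
\[
\Psi\ge\vu_1^\top\D\vu_1=\lambda_1-\theta-(p_1^2+p_2^2+2\rho p_1p_2),
\]
with equality at $\V=[\vu_1,\pm\vu_1]$. On $[-1,1]^2$, the quadratic in
parentheses has strict local maxima at $(1,\pm1)$, because both partial
derivatives point outward there. Both configurations are therefore strict
local minima of $\Psi$ on $\mathcal X$.

Near either one, take the local sublevel set at a regular value slightly above
the minimum. Its diameter can be made arbitrarily small. As in Step 3 of the
proof of Proposition~\ref{prop:chains}, sufficiently fine chains of solution
segments cannot leave it. During the first $k_0$ iterations, $\bG$ moves by
$O(\tta\log n)$, which is small. After that, Proposition~\ref{prop:track}
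shows as above that the samples form such a chain. \qed

\begin{thebibliography}{99}\small

\bibitem[Balaji et~al.(2021)]{balaji}
Y.~Balaji, M.~Sajedi, N.~M. Kalibhat, M.~Ding, D.~St\"oger,
M.~Soltanolkotabi, S.~Feizi. Understanding overparameterization in generative
adversarial networks. arXiv:2104.05605.

\bibitem[Ben Arous et~al.(2022)]{bgj}
G.~Ben Arous, R.~Gheissari, A.~Jagannath. High-dimensional limit theorems for
SGD: effective dynamics and critical scaling. arXiv:2206.04030.

\bibitem[Bena\"im(1999)]{benaim}
M.~Bena\"im. Dynamics of stochastic approximation algorithms.
\emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68.

\bibitem[Bond and Do\u{g}an(2024)]{bd24}
A.~Bond, Z.~Do\u{g}an. Exploring the precise dynamics of single-layer GAN
models: leveraging multi-feature discriminators for high-dimensional subspace
learning. \emph{NeurIPS}. arXiv:2411.00498.

\bibitem[Bond and Do\u{g}an(2026)]{bd26}
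A.~Bond, Z.~Do\u{g}an. Solvable high-dimensional GAN dynamics under
structured and mismatched second moments. arXiv:2606.27246.

\bibitem[Borkar(1997)]{borkar}
V.~S. Borkar. Stochastic approximation with two time scales.
\emph{Systems \& Control Letters} 29, 291--294.

\bibitem[Braunstein and Caves(1994)]{bc}
S.~L. Braunstein, C.~M. Caves. Statistical distance and the geometry of
quantum states. \emph{Physical Review Letters} 72, 3439--3443.

\bibitem[Feizi et~al.(2017)]{lqg}
S.~Feizi, F.~Farnia, T.~Ginart, D.~Tse. Understanding GANs: the LQG setting.
arXiv:1710.10793.

\bibitem[Gemp and Mahadevan(2018)]{gemp}
I.~Gemp, S.~Mahadevan. Global convergence to the equilibrium of GANs using
variational inequalities. arXiv:1808.01531.

\bibitem[Goodfellow et~al.(2014)]{gan}
I.~Goodfellow et~al. Generative adversarial nets. \emph{NeurIPS}.

\bibitem[Haynsworth(1968)]{haynsworth}
E.~V. Haynsworth. Determination of the inertia of a partitioned Hermitian
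matrix. \emph{Linear Algebra and its Applications} 1, 73--81.

\bibitem[Heusel et~al.(2017)]{ttur}
M.~Heusel, H.~Ramsauer, T.~Unterthiner, B.~Nessler, S.~Hochreiter. GANs
trained by a two time-scale update rule converge to a local Nash equilibrium.
\emph{NeurIPS}.

\bibitem[Johnstone and Lu(2009)]{jl}
I.~M. Johnstone, A.~Y. Lu. On consistency and sparsity for principal
components analysis in high dimensions. \emph{Journal of the American
Statistical Association} 104, 682--693.

\bibitem[Kontonis et~al.(2020)]{klt}
V.~Kontonis, S.~Liu, C.~Tzamos. Convergence and sample complexity of SGD in
GANs. arXiv:2012.00732.

\bibitem[Kushner and Yin(2003)]{ky}
H.~J. Kushner, G.~G. Yin. \emph{Stochastic Approximation and Recursive
Algorithms and Applications}, 2nd ed. Springer.

\bibitem[Lei et~al.(2019)]{lei}
Q.~Lei, J.~D. Lee, A.~G. Dimakis, C.~Daskalakis. SGD learns one-layer
networks in WGANs. arXiv:1910.07030.

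\bibitem[Massey et~al.(2016)]{mrs1}
P.~Massey, N.~Rios, D.~Stojanoff. Frame completions with prescribed norms:
local minimizers and applications. arXiv:1610.02378.

\bibitem[Massey et~al.(2018)]{mrs2}
P.~Massey, N.~Rios, D.~Stojanoff. Generalized frame operator distance
problems. arXiv:1812.10365.

\bibitem[Pemantle(1990)]{pemantle}
R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic
approximations. \emph{Annals of Probability} 18, 698--712.

\bibitem[Robertson et~al.(1988)]{rwd}
T.~Robertson, F.~T. Wright, R.~L. Dykstra. \emph{Order Restricted Statistical
Inference}. Wiley.

\bibitem[Sahiner et~al.(2021)]{sahiner}
A.~Sahiner, T.~Ergen, B.~Ozturkler, B.~Bartan, J.~Pauly, M.~Mardani,
M.~Pilanci. Hidden convexity of Wasserstein GANs: interpretable generative
models with closed-form solutions. arXiv:2107.05680.

\bibitem[Wang et~al.(2018)]{wel}
C.~Wang, Y.~C. Eldar, Y.~M. Lu. Subspace estimation from incomplete
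observations: a high-dimensional analysis. \emph{IEEE Journal of Selected
Topics in Signal Processing} 12, 1240--1252.

\bibitem[Wang et~al.(2019)]{whl}
C.~Wang, H.~Hu, Y.~M. Lu. A solvable high-dimensional model of GAN.
\emph{NeurIPS}. arXiv:1805.08349.

\bibitem[Zhu et~al.(2019)]{zjt}
B.~Zhu, J.~Jiao, D.~Tse. Deconstructing generative adversarial networks.
arXiv:1901.09465.

\end{thebibliography}
\end{document}
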